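# On the Range of MPNN with a Virtual Node

Claude

*Autonomous unpublished manuscript*

## Abstract

A virtual node (VN) is the usual way to give a message passing neural network (MPNN) the long range of a graph transformer (GT). Cai et al. (2023) showed that MPNN + VN can approximate self-attention, and asked which graph tasks really need long-range modeling. This paper determines how far MPNN + VN can see. Let the network have depth $T$, let its VN pool $B$ bits in total, and allow random node identifiers and unlimited local messages.

We first show that with max pooling, the output distribution on every $n$-node graph is determined, up to a small error, by the histogram of neighborhoods of radius $O(T(B+\log n))$. Next, we prove the same for sum pooling, and hence for linear attention, on trees and molecule-like graphs. On general graphs sums can see more, but the VN can still be removed: any two graphs that it separates are separated by a plain MPNN of depth $O(T(B+\log n)\log^2 n)$ with one $O(\log n)$-bit readout. Lastly, the product $TB$ is optimal, while a single softmax attention head obeys no such bound. As a consequence, every regular task on chains needs either constant depth or depth $\tilde\Theta(\sqrt n)$ when the VN pools $\Theta(\log n)$ bits per layer.

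## 1 Introduction

An MPNN of depth $T$ sees a ball of radius $T$ around each node. A virtual node (Gilmer et al., 2017) puts all nodes at distance two, which appears to lift this restriction. Cai et al. (2023) supported that view: they proved that MPNN + VN approximates linear attention at constant cost, and softmax attention at a cost that grows with the graph. They closed by asking for a mathematical description of the tasks that need long-range interaction, and for classes of graph functions on which GT is provably preferable.

The two standard theories do not answer this. Without node identifiers, the 1-WL test bounds MPNN with or without a VN or attention. With identifiers and unlimited width, all these models are universal. The open regime has identifiers and a VN of limited size. There the VN can select nodes, broadcast their identifiers, and steer many local explorations adaptively. Known lower bounds in this regime treat one task at a time.

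We prove a law for all tasks: *a VN that pools $B$ bits extends the range of an MPNN from $T$ to about $TB$.* Table 1 summarizes the results. None of them restricts node degrees, local message sizes or local computation.

**Table 1.** Results for depth $T$, bandwidth $B\ge\log n$ and constant error.

| | Pooling | Graphs | Conclusion |
|---|---|---|---|
| Theorem 4.5 | max | all | The histogram of radius $O(TB)$ determines the output |
| Theorem 5.2 | sum, max | molecule-like | The histogram of radius $O(TB)$ determines the output |
| Theorem 6.2 | sum, max | all | Every separated pair is separated by a plain MPNN of depth $O(TB\log^2 n)$ |
| Theorem 7.1 | sum, max | all | Nodes with disjoint isomorphic balls of radius $O(TB)$ behave alike |
| Theorem 8.1 | max | two paths | Radius $\Omega(TB)$ is attained |

In particular:

- For a VN that selects nodes, any two graphs with the same local histogram give a lower bound, even against a network designed for that pair.
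- On forests, identifiers and a VN together are no stronger than $O(T(B+\log n))$ rounds of 1-WL.
- One softmax head and one MPNN layer separate a pair of forests on which MPNN + VN with $b$ bits per layer needs depth $\Omega(\sqrt{n/b})$.
- For regular tasks on chains, the question of Cai et al. has a complete and decidable answer (Theorem 8.2).

The proofs write the probability of each VN history as a combination of partition functions with local factors of modulus at most one. Such a partition function is a product of transfer operators, one for each shell of thickness $2T$. Each shell halves the product of the top two singular values. After $O(B+\log n)$ shells, the operator is so close to rank one that the VN cannot exploit the difference.

## 2 Related Work

**Virtual nodes and graph transformers.** Rosenbluth et al. (2024) show that MPNN + VN and GT are incomparable when one network must serve all graph sizes. Our bounds allow a different network for each size. Southern et al. (2025) study the VN through sensitivity. Loukas (2020a,b) and Marcoccia (2026) prove lower bounds for particular tasks by counting the information that crosses a cut or fits in a global memory. Sanford et al. (2024) show that transformers can perform pointer doubling. Random features and identifiers are studied by Abboud et al. (2021), Soeteman et al. (2026) and Nerem et al. (2026). We know of no earlier locality theorem for networks with both identifiers and a bounded VN.

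**Locality in logic.** Determination by a histogram of balls is known as Hanf locality, and Theorem 7.1 is a form of weak Gaifman locality. Grohe and Schwentick (2000) and Anderson et al. (2012) prove Gaifman locality for first-order formulas that use an order or arithmetic invariantly. Harwath and Schweikardt (2016) add modular counting, and prove Hanf locality on strings for odd prime power moduli. Our ladder example is a version of Niemistö's twisted torus, which they present.

**Distributed computing.** Square-root bounds for specific problems are known for networks with a shared channel (Afek et al., 1990) or a small diameter (Das Sarma et al., 2012). Ghaffari et al. (2019) prove a conditional locality theorem for massively parallel algorithms. The closest technical work is by Fu et al. (2023). They use decay of correlation across rings to sample locally, given a conjunction of local events of probability $\gamma$, in $\tilde O(\log^6 n\,\log^4(1/\gamma))$ expected rounds. We need complex weights and a radius linear in $\log(1/\gamma)$.

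**Borrowed tools.** Transfer operators, exterior powers and the Bethe formula are classical. Telescoping a partition function into local ratios follows Weitz (2006) and Borgs et al. (2013). Section 6 uses the method of conditional expectations, parallelized as in Ghaffari et al. (2017, 2018).

## 3 Preliminaries

Graphs are finite, simple and undirected, and $n\ge2$. Node $v$ has a feature $x_v$ from an arbitrary set, which includes any positional encoding. The *ball* $N_r(v)$ is the featured subgraph induced by the nodes within distance $r$ of $v$, rooted at $v$.

**Definition 3.1 (histogram).** The radius-$r$ histogram of $G$ counts, for each isomorphism type of ball, the nodes $v$ for which $N_r(v)$ has that type. We write $G\equiv_r G'$ if the two histograms agree.

### 3.1 MPNN + VN Layer

**Definition 3.2 (MPNN + VN).** Node $v$ starts in state $h_v^{(0)}=(x_v,\omega_v)$, where $\omega_v$ is a random feature. For $t=1,\dots,T$,

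$$
h_v^{(t)}=U^{(t)}\Big(h_v^{(t-1)},\ \{\!\{h_u^{(t-1)}:u\sim v\}\!\},\ s^{(1)},\dots,s^{(t-1)}\Big),
\qquad
s^{(t)}=\bigoplus_v\phi^{(t)}\big(h_v^{(t)}\big).
$$

The functions $U^{(t)}$ and $\phi^{(t)}$ are arbitrary. The *transcript* is $s=(s^{(1)},\dots,s^{(T)})$. A graph-level output is a function of $s$, so the readout counts as part of the VN. The output at node $v$ is a function of $(h_v^{(T)},s)$.

The state of the VN is a function of the transcript, so we give the transcript to every node. Let $\Delta(G,G')$ be the total variation distance between the transcripts on $G$ and on $G'$. A network *separates* the two graphs if it identifies each with probability at least $2/3$. This requires $\Delta(G,G')\ge1/3$.

### 3.2 Assumptions

**AS1 (finite bandwidth).** The value of $\phi^{(t)}$ is a list of *channels*. A channel takes values in $\{0,\dots,q-1\}$ for some $q\ge2$, and $\bigoplus$ pools it either by maximum or by sum modulo $q$. The *bandwidth* $B$ is the sum of $\log_2 q$ over all channels of all layers.

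**AS2 (random features).** The $\omega_v$ are independent samples from one finite probability space, of any size.

A *plain MPNN with a $b$-bit readout* has a single channel, which is a sum in the last layer with $q\le2^b$.

Summing $w$ numbers of $p$ bits in each layer gives $B\le Tw(p+\lceil\log_2n\rceil)$. Mean pooling and softmax pooling at the VN are ratios of sums. A Performer or Linear Transformer layer consists of sums and node-wise maps (Cai et al., 2023, Section 4). Hard selection of a node, which drives their deep construction, is a maximum of (score, feature) pairs. Several VNs simply add their bandwidths.

Thus AS1 covers all these networks whenever their outputs survive rounding the messages to the VN. Some such assumption is necessary, since one exact real sum can encode the whole edge list. AS2 covers unique identifiers, because random identifiers from $\{1,\dots,n^3\}$ are distinct with probability at least $1-1/n$.

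Throughout, $m\ge1$ is an integer, and

$$R=2T(m+1),\qquad \eta=2^{-m/2}.$$

## 4 $O(TB)$ Radius for Max Pooling on All Graphs

We first remove the adaptivity of the VN. The three lemmas in this section apply to both kinds of pooling.

**Definition 4.1 (local system and rule).** A *local system* on $G$ is a family of complex random variables $(f_v)$ such that $|f_v|\le1$ and $f_v$ depends only on the random features in $N_T(v)$. A *rule* $f$ gives a local system on every graph, by applying one isomorphism-invariant function to $N_T(v)$ and its random features. Its partition function is

$$Z_f(G)=\mathbb E\prod_v f_v .$$

**Lemma 4.2 (transcript expansion).** For every MPNN + VN there are finitely many rules $f^{s,j}$ and numbers $c_{s,j}$, with $\sum_{s,j}|c_{s,j}|\le4^B$, such that on every graph

$$\mathbf 1[\text{transcript}=s]=\sum_j c_{s,j}\prod_v f_v^{s,j}.$$

If all channels use max pooling, the rules take values in $\{0,1\}$. In all cases,

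$$\Delta(G,G')\le\tfrac12\,4^B\max_{s,j}\big|Z_{f^{s,j}}(G)-Z_{f^{s,j}}(G')\big|. \tag{1}$$

*Proof.* Fix $s$ and run the network with $s$ supplied in place of the pooled values. Every state and message of $v$ is then a function of $N_T(v)$ and its random features. By induction on layers, the true transcript is $s$ exactly when every channel in this run pools to the value prescribed by $s$.

Consider a channel with messages $\phi_v$ and prescribed value $y$. For a sum, with $\zeta=\exp(2\pi i/q)$, the indicator of this condition is

$$\frac1q\sum_{k=0}^{q-1}\zeta^{-ky}\prod_v\zeta^{k\phi_v}.$$

For a maximum it is $\prod_v\mathbf 1[\phi_v\le y]-\prod_v\mathbf 1[\phi_v<y]$. Multiply these expressions over all channels. There are at most $B$ channels, so the coefficients have total modulus at most $2^B$. There are $2^B$ transcripts. Taking expectations gives (1). ∎

Below, $\|\cdot\|$ is the $L^2$ norm, $\langle a,b\rangle=\mathbb E[ab]$, and $\sigma_1\ge\sigma_2$ are the top two singular values, padded with zeros if necessary.

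**Lemma 4.3 (long products have rank almost one).** Let $X_0,\dots,X_m$ be independent finite random variables, and let $M_1,\dots,M_m$ be complex functions with $|M_i|\le1$. Define $K:L^2(X_m)\to L^2(X_0)$ by

$$(Kb)(X_0)=\mathbb E\big[M_1(X_0,X_1)\cdots M_m(X_{m-1},X_m)\,b(X_m)\mid X_0\big].$$

Then $\sigma_1(K)\sigma_2(K)\le2^{-m}$. There are linear functionals $\ell,\ell'$ of norm at most one, depending only on $K$, such that

$$|\langle a,Kb\rangle-\ell(a)\ell'(b)|\le\eta\,\|a\|\,\|b\|. \tag{2}$$

If all $M_i\ge0$, we can take $\ell$ with $\ell(a)\ge0$ for all $a\ge0$.

*Proof.* The operator with kernel $M_i$ has squared Hilbert–Schmidt norm $\mathbb E|M_i|^2\le1$. Hence

$$\sigma_1(M_i)\sigma_2(M_i)\le\tfrac12\big(\sigma_1(M_i)^2+\sigma_2(M_i)^2\big)\le\tfrac12 .$$

The product $\sigma_1(M)\sigma_2(M)$ is the operator norm of $\Lambda^2M$, the restriction of $M\otimes M$ to antisymmetric tensors. It is therefore submultiplicative. As $K=M_1\cdots M_m$, the first claim follows, and so $\sigma_2(K)\le\eta$.

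The leading term of the singular value decomposition now gives (2). Here $\ell(a)=\langle a,u\rangle$ for a top unit eigenvector $u$ of $KK^*$, and $\ell'$ has norm $\sigma_1(K)\le1$. If the kernel of $KK^*$ is nonnegative, replacing $u$ by $|u|$ does not decrease the Rayleigh quotient, so we may take $u\ge0$. ∎

We apply this to shells. Let $Y$ be an induced subgraph of $G$ with a root $v$, such that every edge leaving $Y$ is incident to $v$. The case $Y=G$ is allowed. The *level* of a node of $Y$ is its distance from $v$, possibly infinite. Given a local system, define:

- $X_i$, for $0\le i\le m$: the random features at levels in $(2iT,\,(2i+2)T]$.
- $M_i$, for $1\le i\le m$: the product of the $f_u$ at levels in $((2i-1)T,\,(2i+1)T]$.
- $a$: the conditional expectation, given $X_0$, of the product of the $f_u$ outside $Y$ or at level at most $T$.
- $b$: the conditional expectation, given $X_m$, of the product of the $f_u$ at levels above $(2m+1)T$.

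**Lemma 4.4 (shell decomposition).** Each $M_i$ is a function of $(X_{i-1},X_i)$. We have $|a|,|b|\le1$ and $\mathbb E\prod_uf_u=\langle a,Kb\rangle$. For a rule, $K$ is determined by the radius-$R$ ball of $Y$ around $v$, and $b$ is determined by $Y$.

*Proof.* A factor at level $d>T$ sees only nodes of $Y$ at levels in $[d-T,d+T]$. This gives the claims about $M_i$, $K$ and $b$. The factors in $a$ involve only $X_0$, $\omega_v$ and the random features outside $Y$. The factors in $b$ involve only $X_m$ and levels above $R$. Integrating out the variables other than $X_0,\dots,X_m$ gives the formula. ∎

We can now state the first main theorem.

**Theorem 4.5.** Consider an MPNN + VN of depth $T$ and bandwidth $B$ whose channels all use max pooling. If $G$ and $G'$ have $n$ nodes and $G\equiv_RG'$, then

$$\Delta(G,G')\le n\,4^B\,2^{-m/2}.$$

Thus the histogram of radius $O(T(B+\log(n/\varepsilon)))$ determines the output distribution up to total variation $\varepsilon$.

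*Proof.* Fix a rule $f$ with values in $[0,1]$. For a set $S$ of nodes, let $Z(S)=\mathbb E\prod_{u\in S}f_u$. For $v\notin S$, apply Lemma 4.4 with $Y=G$ and root $v$ to the systems for $S$ and for $S\cup\{v\}$, setting absent factors to $1$.

These systems share $K$ and $b$, and their inner functions $a$ and $a'$ satisfy $0\le a'\le a\le1$. Put $r=\ell(a')/\ell(a)\in[0,1]$, with $r=0$ if $\ell(a)=0$. Then $\ell(a'-ra)=0$ and $|a'-ra|\le1$, so (2) gives

$$|Z(S\cup\{v\})-rZ(S)|\le\eta. \tag{3}$$

The number $r$ is computed from $N_R(v)$ with the members of $S$ marked. Fix one choice of $r$ for each isomorphism type of marked ball.

Order the nodes, and let $r_v$ be the number obtained when $S$ is the set of predecessors of $v$. Since $Z(\emptyset)=1$ and $r_v\le1$, iterating (3) gives

$$\Big|Z_f(G)-\prod_vr_v\Big|\le n\eta\qquad\text{for every order.}$$

The geometric mean of $\prod_vr_v$ over all orders lies between its smallest and largest values. It is therefore also within $n\eta$ of $Z_f(G)$. With $\ln0=-\infty$, this mean equals

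$$\prod_v\exp\big(\mathbb E_{\text{order}}\ln r_v\big).$$

A uniform order of the nodes induces a uniform order on each ball. So the factor for $v$ depends only on the type of $N_R(v)$, and the product is the same for $G$ and $G'$. Hence $|Z_f(G)-Z_f(G')|\le2n\eta$, and (1) completes the proof. ∎

Consequently, a graph label that such a network predicts with probability $2/3$, on any class of $n$-node graphs, is a function of the histogram of radius $O(T(B+\log n))$ on that class.

## 5 $O(TB)$ Radius for Sum Pooling on Molecule-like Graphs

Theorem 4.5 is false for sums. The circular ladder and the Möbius ladder with $k\ge5$ rungs have the same radius-$r$ histogram whenever $2r+1<k$. In both, the rungs are the edges that lie on two 4-cycles. Call the end of a rung with the larger identifier *high*. The number of edges joining two high nodes is congruent to $k$ modulo 2 in the circular ladder, and to $k+1$ in the Möbius ladder. So constant depth and a one-bit sum separate the two graphs.

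This example needs a long system of fused rings.

**Definition 5.1 (ring system).** A ring system of $G$ is a connected component of the graph obtained by deleting all bridges. It may be a single node.

Ring systems have diameter $0$ in a forest. They have bounded diameter in a linear peptide without cross-links.

**Theorem 5.2.** Consider any MPNN + VN of depth $T$ and bandwidth $B$. Let $G$ and $G'$ have $n$ nodes and ring systems of diameter at most $D$. If $G\equiv_{R+D+1}G'$, then

$$\Delta(G,G')\le100\,n\,4^B\,2^{-m/2}.$$

Thus the histogram of radius $D+O(T(B+\log(n/\varepsilon)))$ determines the output distribution on these graphs up to total variation $\varepsilon$.

The proof is in Appendix A. By Lemma 4.3, the part of the graph behind a bridge can be replaced by a standard graph with the same first $R$ levels, at the cost of a scalar. Doing this at every bridge expresses $Z_f(G)$ through one local term for each ring system and each bridge.

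On forests, $\equiv_r$ coincides with equivalence under $r$ rounds of 1-WL. This gives the 1-WL bound stated in the introduction.

## 6 $\tilde O(TB)$ Depth MPNN Replaces the VN on All Graphs

The ladders are separated by a single final sum. We now show that, after the depth is multiplied by about $B$, one short sum is always enough. The first step writes any partition function as a product of locally computed numbers.

We use the following theorem of Linial and Saks (1993). On a graph with at most $n$ nodes, $O(\log^2n)$ rounds of randomized communication with unbounded messages produce, with probability at least $0.999$, a partition into clusters with two properties. Nodes of one cluster are at distance $O(\log n)$ in the graph. The clusters have $O(\log n)$ colors, and adjacent clusters have different colors.

**Lemma 6.1 (local product formula).** For every rule $f$, there is an MPNN without VN, of depth $O(R\log^2n)$, with the following property. On every graph $G$ with at most $n$ nodes, with probability at least $0.99$, its node outputs satisfy $|g_v|\le1$ and

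$$\Big|Z_f(G)-\prod_vg_v\Big|\le2n\eta .$$

*Proof.* We fix the variables $\omega_v$ one at a time, in any order. Substituting the values fixed so far leaves a local system. When $v$ is processed, apply Lemma 4.4 to that system with $Y=G$ and root $v$.

Neither $K$ nor $b$ involves $\omega_v$. If $a_y$ is the inner function after setting $\omega_v=y$, then $a$ is a convex combination of the $a_y$. Choose $y$ to maximize $|\ell(a_y)|$, and put $r_v=\ell(a)/\ell(a_y)$, with $r_v=0$ if the denominator vanishes. Then $|r_v|\le1$ and $\ell(a-r_va_y)=0$. By (2), the partition functions before and after this step satisfy

$$|Z_{\text{before}}-r_vZ_{\text{after}}|\le2\eta .$$

After the last step, the partition function is the product of the $f_v$ at the chosen values. Let $g_v=r_vf_v$, evaluated at those values. Iterating the inequality gives the stated error.

It remains to parallelize. The step at $v$ reads only $N_R(v)$ and the values already fixed there. An MPNN with fresh random identifiers, distinct with probability $0.999$, can run any distributed algorithm with unbounded messages. Apply the Linial–Saks algorithm to the graph that joins nodes at distance at most $R$. Order the nodes by color and then by identifier.

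Distinct clusters of one color are more than $R$ apart, so they can be processed simultaneously. A cluster gathers the data it needs and distributes its choices in $O(R\log n)$ layers. There are $O(\log n)$ colors. A further $T$ layers evaluate the $f_v$. ∎

**Theorem 6.2.** Let $G$ and $G'$ have at most $n$ nodes. Suppose that some MPNN + VN of depth $T$ and bandwidth $B$ achieves $\Delta(G,G')\ge\varepsilon>0$. Then a plain MPNN of depth

$$O\big(T(B+\log(n/\varepsilon))\log^2n\big)$$

with an $O(\log n)$-bit readout identifies each of the two graphs with probability at least $0.99$.

*Proof.* If $B+\log(1/\varepsilon)>n$, the allowed depth lets every node see its component. The graphs are not isomorphic, so counting the nodes in components of a suitable type separates them. Assume this is not the case.

Put $\delta=\varepsilon4^{-B}$. By (1), some rule $f$ gives values $z=Z_f(G)$ and $z'=Z_f(G')$ with $|z-z'|\ge\delta$. We may assume $|z|\ge|z'|$, so $|z|\ge\delta/2$. Choose $m=O(B+\log(n/\varepsilon))$ such that $\rho:=2n\eta\le10^{-4}\delta^2$. Run Lemma 6.1 and suppose that it succeeds.

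*Case 1: $|z'|\le|z|/2$.* Let $\lambda_v=\min\{-\ln|g_v|,\ \ln(4/|z|)\}\ge0$. Note that $\rho\le|z|/100$. On $G$ we have $\prod_v|g_v|\ge0.99|z|$, and so

$$\textstyle\sum_v\lambda_v\le\ln(1/|z|)+0.02 .$$

On $G'$ we have $\prod_v|g_v|\le0.51|z|$. Whether or not some $\lambda_v$ reaches its cap,

$$\textstyle\sum_v\lambda_v\ge\ln(1/|z|)+0.67 .$$

Round each $\lambda_v$ to the nearest multiple of $1/(10n)$. This moves the sum by at most $0.05$, so it still identifies the graph. Since $\ln(4/|z|)=O(n)$, the rounded sum has $O(\log n)$ bits.

*Case 2: $|z'|>|z|/2$.* Write $z'/z=\exp(-\alpha+i\theta)$ with $0\le\alpha<\ln2$ and $|\theta|\le\pi$. Since $|z|\le1$,

$$\delta\le|1-z'/z|\le\alpha+|\theta| .$$

So $\xi=\max\{\alpha,|\theta|\}$ lies in $[\delta/2,\pi]$. The integer $k=\lfloor\pi/\xi\rfloor$ satisfies $k\le2\pi/\delta$ and $\pi/2\le k\xi\le\pi$.

On either graph $|Z_f|\ge\delta/4$. Hence no $g_v$ vanishes, and the principal logarithm of $\prod_vg_v/Z_f$ has modulus at most $8\rho/\delta$. Node $v$ reports $k\ln|g_v|$ if $\xi=\alpha$, and $k\arg g_v$ otherwise. The report is taken modulo $2\pi$ and rounded to a multiple of $2\pi/(100n)$.

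The sum of the reports is then within $8k\rho/\delta+\pi/100<0.05$ of $k\ln|Z_f|$ or $k\arg Z_f$, respectively, modulo $2\pi$. The target values for $G$ and $G'$ are at circular distance $k\xi\ge\pi/2$. So one sum modulo $100n$ identifies the graph. ∎

A plain MPNN is a special case of MPNN + VN. Therefore MPNN + VN of polylogarithmic depth and bandwidth separates *exactly* the same sequences of graph pairs as plain MPNN of polylogarithmic depth with an $O(\log n)$-bit readout. The simulating network depends on the pair, and we do not bound its local computation.

## 7 $O(TB)$ Radius for Node-level Outputs

At the node level the bound does not depend on $n$.

**Theorem 7.1.** Consider any MPNN + VN of depth $T$ and bandwidth $B$ on any graph. If $N_R(v)$ and $N_R(v')$ are isomorphic and disjoint, then the output distributions at $v$ and $v'$ are within total variation $2\cdot4^B2^{-m}$.

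*Proof.* Fix a set $A$ of outputs. For a fixed transcript $s$, let $\chi_v$ indicate that the output at $v$ lies in $A$ when the network is run with $s$ supplied. It depends only on $N_T(v)$ and its random features. By Lemma 4.2, it suffices to show that for every rule $f$,

$$\Big|\mathbb E\Big[(\chi_v-\chi_{v'})\prod_uf_u\Big]\Big|\le2\cdot2^{-m}.$$

Form shells around both nodes and identify them by the isomorphism. They give the same $K$ and the same inner function $a$. Let $a_\chi$ be the inner function with the extra factor $\chi$. The factors at distance more than $(2m+1)T$ from both nodes average to a function $b(X_m,X_m')$ with $|b|\le1$. The balls are disjoint, so their variables are independent, and the expectation above equals

$$\big\langle a_\chi\otimes a-a\otimes a_\chi,\ (K\otimes K)\,b\big\rangle .$$

The left argument is antisymmetric and has norm at most $2$. Only the antisymmetric part of $b$ contributes. On that part, $K\otimes K$ has norm at most $2^{-m}$ by Lemma 4.3. ∎

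Many node labels depend only on the node's connected component. Examples are being a cut vertex and the distance to a marked node. Suppose MPNN + VN predicts such a label with probability $2/3$ at each node of each graph with at most $2n$ nodes. Apply Theorem 7.1 to disjoint unions of two graphs. It follows that on graphs with at most $n$ nodes, the label is a function of the ball of radius $O(T(B+1))$.

## 8 $\Omega(TB)$ Radius and the Gap to Graph Transformers

Here GT means a network that interleaves message passing with softmax attention, as in GraphGPS (Rampášek et al., 2022).

Take two disjoint paths, each with nodes at positions $0,\dots,k$, where $k\ge2$. Each node has its position as a feature, and we call two nodes at the same position *twins*. The twins at position $0$ also carry the *names* $0$ and $1$, and so do the twins at position $k$. In $G_k$ each path joins equal names. In $G_k'$ each path joins different names. If $2r<k$, no radius-$r$ ball contains both ends of a path, so $G_k\equiv_rG_k'$.

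**Theorem 8.1.**

1. Every MPNN + VN with at most $b\ge1$ bits per layer that separates $G_k$ and $G_k'$ has depth $\Omega(\sqrt{k/b})$.
2. Let $w$ and $L\ge2\ln(100w)$ be positive integers with $k\le wL^2$. An MPNN + VN with max pooling, depth $O(L)$ and $2w$ bits per layer separates the pair.
3. A GT with one attention head of dimension two, one MPNN layer and a one-bit readout separates the pair.

*Proof.* (1) Theorem 5.2 with $D=0$ gives $k=O(T^2b+T\log k)$, which implies the claim.

(2) Call position $k$ and the multiples of $L$ below it *checkpoints*. Split the at most $wL$ nonzero checkpoints into $w$ lists of length at most $L$.

We first name the twins at the interior checkpoints. In each of $4L$ layers, the twins at the first unnamed checkpoint of each list draw fresh random bits. The VN pools the maximum of the two bits and the maximum of their complements, with all other nodes sending $0$. Both maxima equal $1$ exactly when the bits differ. In that case the bits become the names, and the list advances. By Hoeffding's inequality, all lists finish with probability at least $1-w\exp(-L/2)\ge0.99$.

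In $O(L)$ more layers, each node at a nonzero checkpoint learns the name at the previous checkpoint on its path. The twin named $0$ records whether the name has changed. These bits reach the VN in $L$ further layers, using one channel per list. Their parity is $0$ on $G_k$ and $1$ on $G_k'$.

(3) Draw $\omega_v$ uniformly from $\{1,\dots,100k\}$. With probability at least $0.99$, the twins at every interior position draw different numbers. A node at position $j$ uses key $p_j=(\cos(\pi j/k),\sin(\pi j/k))$, query $k^2\ln(30k)\,p_j$ and value $\omega_v$.

For $j\ne j'$ we have $p_j\cdot p_{j'}\le1-2/k^2$. So the attention weight outside the node and its twin is at most $k/(30k)^2$, and the attention output is within $1/9$ of the mean of their two numbers. Comparing $\omega_v$ with this output names the smaller twin $0$ and the larger twin $1$. One MPNN layer finds the positions where the name changes, and the readout takes their parity as in (2). ∎

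With $k=wL^2$, part 2 reaches radius $\Omega(TB)$. So the radii in Theorems 4.5 and 5.2 are optimal up to a constant factor. By Theorem 5.2, a plain MPNN with an $O(\log n)$-bit readout needs depth $\Omega(TB/\log n)$ on this pair. So Theorem 6.2 is optimal up to a factor $O(\log^3n)$.

We finish by classifying a whole family of tasks. Encode a word $a_1\cdots a_j$ as a *chain*: the path with features $\mathsf N,a_1,\mathsf C,\dots,\mathsf N,a_j,\mathsf C$. The two extra symbols orient the path, as in a peptide backbone. A *regular task* asks whether the word belongs to a fixed regular language.

**Theorem 8.2.** For every regular task exactly one of the following holds, and it is decidable which.

1. A plain MPNN of constant depth with an $O(\log n)$-bit readout solves it without random features.
2. Every MPNN + VN that solves it with probability $2/3$ on all chains with at most $n$ nodes has $T(B+\log n)=\Omega(n)$.

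In the second case, the optimal depth with $\Theta(\log n)$ bits per layer is $\tilde\Theta(\sqrt n)$, while a GT of constant width and depth $O(\log n)$ solves the task.

The proof is in Appendix B.

## 9 Concluding Remarks

A virtual node gives an MPNN global statistics, and it extends the range by a factor proportional to its bandwidth. With max pooling on all graphs, and with sum pooling on molecule-like graphs, the histogram at that range determines the output. On other graphs, sums can detect twists such as that of the Möbius ladder, but one final readout already detects them. Linear attention obeys the bounds for sum pooling. Softmax attention does not, because it matches many distant pairs in one layer.

The results have two main limits. They are asymptotic, and $TB$ often exceeds the diameter of current benchmark graphs. Also, global encodings such as Laplacian eigenvectors count as node features and can make all balls distinct. The theorems then leave open how much long-range information the encoding supplies.

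It remains open to remove the logarithmic gap in Theorem 6.2, and to describe combinatorially the invariants that sums detect beyond the histogram.

## A The Histogram Determines the Output on Molecule-like Graphs

We prove Theorem 5.2. Fix a rule $f$ and write $Z=Z_f$. It is defined on graphs of every size, satisfies $|Z|\le1$, and is multiplicative over disjoint unions. By (1), it suffices to prove

$$|Z(G)-Z(G')|\le200\,n\eta. \tag{4}$$

### A.1 Replacing a Branch

A *branch* is a finite connected rooted featured graph. Its *type* is the isomorphism type of the radius-$R$ ball around its root. For a rooted graph $H$ and a branch $Y$, let $H\circ Y$ be the graph obtained by joining their roots with an edge.

Fix a type. Identify the radius-$R$ ball of each branch of that type with one reference copy, making one choice for each isomorphism class of branches. Lemma 4.4 gives

$$Z(H\circ Y)=\langle a_H,Kb_Y\rangle,$$

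where $K$ depends only on the type, $a_H$ on $H$ and the type, and $b_Y$ on $Y$.

The supremum of $|\ell'(b_Y)|$ over all branches of this type is at most $1$. Choose a *standard branch* that attains it within a factor $1+1/n$. Write $\widehat Y$ for the standard branch of the type of $Y$. Put $c(Y)=\ell'(b_Y)/\ell'(b_{\widehat Y})$, with $c(Y)=0$ if the supremum is zero.

Then $|c(Y)|\le1+1/n$. The function $b_Y-c(Y)b_{\widehat Y}$ lies in the kernel of $\ell'$ and has norm at most $3$. By (2), for every $H$,

$$|Z(H\circ Y)-c(Y)\,Z(H\circ\widehat Y)|\le3\eta. \tag{5}$$

### A.2 Local Terms

The ring systems of $G$, joined by its bridges, form a forest. Deleting a bridge $e$ splits its component into two *sides*. Each is a branch rooted at an end of $e$. Define:

- $G_P$, for a ring system $P$: keep $P$ and its incident bridges, and replace the far side of each bridge by the standard branch of its type.
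- $G_e$, for a bridge $e$: join the standard branches for the two sides of $e$.
- $c_{P,e}=c(Y)$, for $e$ incident to $P$, where $Y$ is the side of $e$ in $G_P$ that contains $P$.

Replacing sub-branches by branches of the same type does not change the type of a branch. So this $Y$ has the same type as the side of $e$ in $G$ that contains $P$. Therefore (5) gives

$$|Z(G_P)-c_{P,e}Z(G_e)|\le3\eta. \tag{6}$$

These terms are local. If $v\in P$, then $P$ is also the ring system of $v$ inside $N_{R+D+1}(v)$. That ball contains every bridge incident to $P$ and the first $R$ levels behind it. It therefore determines $G_P$, and $G_e$ for every incident bridge $e$.

Each ring system $P$ is seen from $|P|$ nodes, and each bridge is incident to two ring systems. Hence $G\equiv_{R+D+1}G'$ implies that the multisets $\{\!\{Z(G_P)\}\!\}$ and $\{\!\{Z(G_e)\}\!\}$ are the same for the two graphs.

### A.3 Controlling Error

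Choose a root ring system in each component. For every other ring system $P$, let $e_P$ be its bridge toward the root. Process these systems from the leaves upward, each time replacing the side of $e_P$ that contains $P$ by its standard branch.

When $P$ is processed, that side is exactly the branch that defines $c_{P,e_P}$. At the end, the graph is the disjoint union of the $G_P$ over the roots. Put

$$W=\prod_{P\text{ root}}Z(G_P)\prod_{P\text{ not a root}}c_{P,e_P}.$$

There are at most $n$ replacements, and $(1+1/n)^n<2.72$. So (5) gives

$$|Z(G)-W|\le9n\eta \tag{7}$$

for every choice of roots. The same holds for $G'$ with its product $W'$.

Let $z=Z(G)$, and assume by symmetry that $|z|\ge|Z(G')|$. If $|z|\le100n\eta$, then (4) holds. Suppose that $|z|>100n\eta$.

Any ring system $P$ of $G$ can be chosen as a root, and then $0.91|z|\le|W|\le2.72\,|Z(G_P)|$. Hence $|Z(G_P)|\ge|z|/3$ for every $P$. By A.2, the same bound holds for every ring system of $G'$. In both graphs, (6) now gives

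$$c_{P,e}Z(G_e)=Z(G_P)(1+\theta_{P,e}),\qquad|\theta_{P,e}|\le9\eta/|z|<1 .$$

In particular, no $Z(G_e)$ vanishes. The Bethe quotient

$$\beta=\frac{\prod_PZ(G_P)}{\prod_eZ(G_e)}$$

is therefore defined, and it is the same for $G$ and $G'$.

The map $P\mapsto e_P$ is a bijection from non-root ring systems to bridges. So $W=\beta\prod_P(1+\theta_{P,e_P})$, with the product over non-roots, and likewise for $W'$. With $x=9n\eta/|z|<0.09$, we get

$$|W-\beta|,\ |W'-\beta|\ \le\ (\exp(x)-1)\,|\beta|\ \le\ 1.05\,x\,|\beta| .$$

It follows that $|\beta|\le|W|/0.9\le1.22|z|$, so both differences are at most $12n\eta$. Together with (7), this gives $|Z(G)-Z(G')|\le42n\eta$, which proves (4). ∎

## B Regular Tasks Need Constant or Square-root Depth

We prove Theorem 8.2 using the following theorem of Thérien and Weiss (1985). For a regular language $\mathcal L$ of nonempty words, these conditions are equivalent.

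- The syntactic semigroup satisfies $e\,x\,e'\,y\,e\,z\,e'=e\,z\,e'\,y\,e\,x\,e'$ for all idempotents $e,e'$ and all elements $x,y,z$.
- For some $k,t,q$, membership is determined by the prefix and suffix of length $k$ and by the numbers of occurrences of factors of length at most $k$, counted up to threshold $t$ and modulo $q$.

The first condition can be checked from an automaton, which gives decidability.

**The identity holds.** A constant number of layers identifies the factors, the prefix and the suffix. There are constantly many counts, each at most $n$. They fit in one sum of $O(\log n)$ bits.

**The identity fails.** Choose nonempty words $e,e',x,y,z$ that represent a violation. There are words $p,p'$ such that, for every $j\ge1$, exactly one of the following words is in $\mathcal L$:

$$
(p\,e^j)\,(e^jx\,e'^j)\,(e'^jy\,e^j)\,(e^jz\,e'^j)\,(e'^jp'),
\qquad
(p\,e^j)\,(e^jz\,e'^j)\,(e'^jy\,e^j)\,(e^jx\,e'^j)\,(e'^jp').
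$$

They consist of the same five pieces, and each piece has the same $j$ adjacent letters on either side in both words. So their chains have the same radius-$j$ histogram. The chains have $\Theta(j)$ nodes. Take $j=\Theta(n)$ and apply Theorem 5.2 with $D=0$. This gives $T(B+\log n)=\Omega(n)$, which also excludes the first alternative. If $B=O(T\log n)$, then $T=\Omega(\sqrt{n/\log n})$.

**Upper bound for MPNN + VN.** Give the nodes random identifiers. Mark the first letter, and mark every other letter independently with probability $n^{-1/2}$. With high probability there are $O(\sqrt n)$ marks, and they cut the chain into segments of length $O(\sqrt n\log n)$.

By message passing, each mark learns the identifier of the next mark and the transition map of the automaton on its segment. With its own identifier, this is a record of $O(\log n)$ bits. The VN collects one record per layer by taking the maximum over those not yet sent. The records determine the answer, and the total depth is $O(\sqrt n\log n)$.

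**Upper bound for GT.** We use standard pointer doubling. Each letter stores the identifier of a later letter, or an end symbol, and the transition map of the intervening segment. One attention head retrieves the state of the letter pointed to. It is the head from Theorem 8.1, with identifiers in place of positions, the pointer as the query, and a polynomially large scale. Composing the two maps doubles the segment. After $O(\log n)$ layers, the first letter holds the transition map of the whole word. Each node stores a constant number of $O(\log n)$-bit values. ∎
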